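# Drift-Only Bias of Implicit Midpoint Langevin Sampling without Backward Error Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Wang and Lu on the stationary bias of the preconditioned implicit midpoint Langevin algorithm (P-IMLA). In midpoint coordinates, the law of one step is explicit. Reweighting the target by $1+\frac{\delta}{4}\operatorname{tr}(M^{-1}\nabla^2 f)$ turns the leading asymmetry of that law into a Hermite polynomial, so the reweighted target is invariant up to $O(\delta^3)$. Summing this defect along the contracting chain gives the bias formula and, by induction, the moment bounds it needs. The argument uses no Poisson equation, no expansion of the implicit update, and no comparison with the diffusion. Under the same hypotheses on the potential, it improves the remainder from $o(\delta)$ to $O(\delta^2)$ and covers every locally Lipschitz observable whose gradient grows polynomially.

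## 1 Introduction

An unadjusted Langevin sampler for $\pi\propto e^{-f}$ converges to a law $\pi_\delta$ that depends on the step size $\delta$. For the implicit midpoint scheme with preconditioner $M$, the principal new result of Wang and Lu [2026, Theorem 5] is the drift-only bias formula

$$
\pi_\delta(\varphi)-\pi(\varphi)=\tfrac{\delta}{4}\operatorname{Cov}_\pi(h,\varphi)+o(\delta),
\qquad h:=\operatorname{tr}(M^{-1}\nabla^2 f). \tag{1}
$$

Their proof is a backward error analysis. It expands the implicit increment to fourth order in $\sqrt\delta$, computes four conditional moments, and compares the result with the square of the generator. To pass to stationarity it needs a smooth solution of the Poisson equation, moment bounds from Gaussian concentration, and a strong error estimate against the diffusion.

**A parity argument.** Take $d=1$, $M=1$ and $\tau=\delta/2$, and write one step as $X_0=p-z$, $X_1=p+z$. Reversing the step flips the sign of $z$. Hence only the part of the density of $(p,z)$ that is odd in $z$ can change an expectation. Relative to the Gaussian weight $e^{-z^2/2\tau}$, its leading term is proportional to

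$$
\begin{aligned}
X_0\sim\pi:&\qquad \tfrac16 f'''(p)\,z^3,\\
X_0\sim(1+\tfrac\tau2 f'')\,\pi:&\qquad \tfrac16 f'''(p)\,(z^3-3\tau z).
\end{aligned}
$$

The polynomial $z^3-3\tau z$ is a Hermite polynomial: multiplied by the Gaussian weight, it is a third derivative. Integration by parts then reduces the one-step defect from $O(\tau^2)$ to $O(\tau^3)$. This cancellation is the source of the coefficient $\delta/4$ in (1).

**Contributions.**

1. **A nearly invariant law (Proposition 2).** The probability measure $\mu\propto(1+\delta h/4)\pi$ has one-step defect $O(\delta^3)$. The bound uses only first differences of the test function, which a synchronous coupling controls directly.
2. **The bias formula (Theorem 3).** We deduce (1) by summing a geometric series. The same sum proves the required moment bounds, one order at a time.
3. **A stronger conclusion (Remarks 4 and 6).** The Poisson hypothesis is removed and the remainder is $O(\delta^2)$. Richardson extrapolation is therefore second order with no further regularity.

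**Related work.** The unpreconditioned sampler and its contraction are due to Klatzer et al. [2024]. We reprove the contraction with the secant matrix used by Wang and Lu [2026], whose proof is the only earlier one of (1) under these hypotheses that we know. It follows the weak-expansion method of Talay and Tubaro [1990] and Abdulle et al. [2014].

Two ingredients of our proof have precedents. The first is the *explicit law of an implicit step*. Hodgkinson et al. [2021] obtain it by a change of variables for $\theta$-schemes. For the midpoint rule, Fathi and Stoltz [2015, Eq. (27)] and Dobson et al. [2026, §3.2] compute the forward-to-backward density ratio in order to Metropolise the scheme. Lemma 1 is that calculation in symmetric coordinates. Bou-Rabee and Owhadi [2010] use the related energy error to bound the stationary bias of kinetic schemes.

The second is *comparison with an almost invariant law*, as in Debussche and Faou [2012] and Kopec [2013]. Chen et al. [2026] combine such a reference law with contraction for Heun's method. Ye et al. [2026, App. D.4] use a Gibbs law with a Laplacian correction for the Leimkuhler–Matthews scheme. Our addition is the Hermite cancellation in midpoint coordinates, together with the induction that makes a separate moment lemma unnecessary.

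**Table 1: Notation.**

| Symbol | Meaning |
|---|---|
| $\pi$ | The target, and also its density |
| $P,\ \pi_\delta$ | The P-IMLA kernel and its invariant law |
| $\tau=\delta/2,\ \gamma$ | Half step and the density of $\mathcal N(0,\tau I)$ |
| $p,\ z$ | Midpoint and half-increment of one step |
| $\mu$ | The reweighted target (7) |
| $[v]_q$ | The weighted Lipschitz seminorm (3) |

## 2 Background

### 2.1 Problem setup and the sampler

Fix a symmetric positive-definite matrix $M$. We impose exactly the conditions on the potential under which Wang and Lu prove (1).

**Assumption 1 (Target regularity).** The potential $f$ is in $C^6(\mathbb R^d)$. For some constants $0<m_M\le L_M$, it satisfies $m_MI\preceq M^{-1/2}\nabla^2f\,M^{-1/2}\preceq L_MI$ everywhere. Its derivatives of orders $3$ to $6$ grow at most polynomially.

In particular, $\pi\propto e^{-f}$ has Gaussian tails. With independent $\xi_n\sim\mathcal N(0,I)$, P-IMLA is the recursion

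$$
X_{n+1}=X_n-\delta M^{-1}\nabla f\!\left(\tfrac{X_n+X_{n+1}}2\right)+\sqrt{2\delta}\,M^{-1/2}\xi_n. \tag{2}
$$

For an integer $q\ge0$, we measure observables by

$$
[v]_q:=\sup_{x\ne y}\frac{|v(x)-v(y)|}{|x-y|\,(1+|x|+|y|)^q}. \tag{3}
$$

By the mean value theorem, $[v]_q$ is finite whenever $v\in C^1$ and $|\nabla v(x)|\le C(1+|x|)^q$.

**Whitening.** The substitution $x\mapsto M^{1/2}x$ turns (2) into the same recursion with $M=I$ and potential $f\circ M^{-1/2}$. It sends $h$ to the Laplacian of the new potential. It changes (3) by at most a factor depending on $M$ and $q$. In §3 and in all proofs we may therefore take

$$
M=I,\qquad m_MI\preceq\nabla^2f\preceq L_MI,\qquad h=\Delta f.
$$

### 2.2 Where this proof sits

Table 2 compares the two arguments. Ours invokes no result of Wang and Lu. Beyond calculus and elementary probability, it uses only Banach's fixed-point theorem and the completeness of the space of laws with finite first moment under the Wasserstein distance $W_1$ [Villani, 2009, Theorem 6.18].

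**Table 2: The two proofs of (1).**

| Task | Wang and Lu | This paper |
|---|---|---|
| One-step calculation | Implicit expansion, four moments, squared generator | Odd part of an explicit density |
| Passage to stationarity | Assumed $C^6$ Poisson solution | Geometric series |
| Uniform moments | Stationary identity and Gaussian concentration | The same geometric series |
| Prior proof that $\pi_\delta\to\pi$ | Strong error against the diffusion | Not needed |
| Existence of $\pi_\delta$ | Contraction | Contraction |

## 3 The P-IMLA Step in Midpoint Coordinates

Put $p=(X_0+X_1)/2$ and $z=(X_1-X_0)/2$. Then (2) reads

$$
X_0=p-z,\qquad X_1=p+z,\qquad \sqrt\tau\,\xi_0=z+\tau\nabla f(p). \tag{4}
$$

Given $X_0$ and $\xi_0$, these equations have the unique solution $p=\operatorname{prox}_{\tau f}(X_0+\sqrt\tau\,\xi_0)$. Here $\operatorname{prox}_{\tau f}=(I+\tau\nabla f)^{-1}$ is $1$-Lipschitz because $f$ is convex. This is the proximal form in which Wang and Lu define the algorithm. The step is implicit in $(X_0,\xi_0)$, but (4) is explicit in $(p,z)$, so we integrate in the latter variables.

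**Lemma 1 (Law of one step).** *For every $\tau>0$, if $X_0\sim\pi$ then $(p,z)$ has density*

$$
\pi(p)\,w(p)\,\gamma(z)\,e^{-B(p,z)}, \tag{5}
$$

*where*

$$
w(p)=\det\!\big(I+\tau\nabla^2f(p)\big)\,e^{-\tau|\nabla f(p)|^2/2},
\qquad
B(p,z)=f(p-z)-f(p)+z\cdot\nabla f(p)\ \ge 0. \tag{6}
$$

*Proof.* By (4), the map $(p,z)\mapsto(X_0,\sqrt\tau\,\xi_0)$ is a $C^1$ bijection of $\mathbb R^{2d}$. Its Jacobian is

$$
\det\begin{pmatrix}I&-I\\ \tau\nabla^2f(p)&I\end{pmatrix}=\det\big(I+\tau\nabla^2f(p)\big)>0.
$$

The density of $(p,z)$ is this determinant times $\pi(p-z)\,\gamma(z+\tau\nabla f(p))$. Expanding the square in $\gamma$ gives (5). Convexity of $f$ gives $B\ge0$. $\square$

## 4 The Theory of the Stationary Bias

There are two results, both proved in Appendix A. Proposition 2 concerns a single step, and Theorem 3 sums it over all steps.

### 4.1 A nearly invariant law

Since $h>0$, we can define a probability measure by

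$$
\mu:=Z^{-1}\big(1+\tfrac\delta4h\big)\,\pi,\qquad Z:=1+\tfrac\delta4\pi(h)\ge1. \tag{7}
$$

**Proposition 2 (Third-order defect).** *Under Assumption 1, for every integer $q\ge0$ there is a constant $C=C(f,M,q)$ such that*

$$
|\mu(Pv-v)|\le C\,[v]_q\,\delta^3
$$

*for all $0<\delta\le2/L_M$ and all $v$ with $[v]_q<\infty$.*

### 4.2 Drift-only bias with a second-order remainder

**Theorem 3 (Drift-only bias).** *Under Assumption 1, the chain (2) has a unique invariant law $\pi_\delta$ for each $0<\delta\le2/L_M$. Every polynomial moment of $\pi_\delta$ is bounded uniformly in such $\delta$. For every integer $q\ge0$ there is a constant $C=C(f,M,q)$ such that*

$$
\Big|\pi_\delta(\varphi)-\pi(\varphi)-\tfrac\delta4\operatorname{Cov}_\pi(h,\varphi)\Big|\le C\,[\varphi]_q\,\delta^2 \tag{8}
$$

*for all such $\delta$ and all $\varphi$ with $[\varphi]_q<\infty$.*

*Why drift-only.* To first order, $\mu$ is the Gibbs law of $f-\delta h/4$. That law is invariant for the preconditioned Langevin diffusion with the extra drift $\frac\delta4M^{-1}\nabla h$ and unchanged noise.

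**Remark 4 (The theorem of Wang and Lu).** Their hypothesis on the observable is that

$$
\varphi=\pi(\varphi)+M^{-1}\nabla f\cdot\nabla u-\operatorname{tr}(M^{-1}\nabla^2u)
$$

for some $u\in C^6$ whose derivatives of orders $0$ to $6$ grow at most polynomially. Differentiating once shows that $\nabla\varphi$ grows at most polynomially. Thus $[\varphi]_q<\infty$ for some $q$, and (8) implies (1) for every potential and observable that they allow.

**Remark 5 (Gaussian targets).** For quadratic $f$, the function $B$ is even in $z$. By Lemma 1, $(X_0,X_1)$ and $(X_1,X_0)$ then have the same law when $X_0\sim\pi$. This recovers the known invariance of Gaussian targets at every step size.

**Remark 6 (Richardson extrapolation).** Applying (8) at $\delta$ and $\delta/2$ gives

$$
|2\pi_{\delta/2}(\varphi)-\pi_\delta(\varphi)-\pi(\varphi)|\le\tfrac32C\,[\varphi]_q\,\delta^2.
$$

Wang and Lu [2026, Corollary 12] reach this order, and identify its coefficient, assuming $f\in C^8$ and smooth solutions of two Poisson equations.

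## 5 Conclusion

The leading bias of P-IMLA is the reweighting that completes $z^3$ to a Hermite polynomial. Once the defect of the reweighted law is bounded in a Lipschitz seminorm, contraction gives both the bias formula and the moment bounds.

**Limitations.** We do not track how the constants depend on dimension or conditioning, whereas the moment lemma of Wang and Lu is explicit in both. We do not compute the coefficient of $\delta^2$. Their conjectural $L^3(\pi)$ density expansion and their results for non-smooth targets are separate from (1) and are not addressed here.

## A Full Proofs from Section 4

**Standing conventions.** We take $M=I$ and $0<\tau\le1/L_M$. Then $0<w\le2^d$ and $0<\tau h\le d$, so $\mu\le(1+d/2)\pi$. Repeated indices are summed. Constants $C$ and $r$ depend only on $f$ and $q$. We write $O_*(a)$ for a quantity bounded in absolute value by $Ca(1+|p|+|z|)^r$.

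### A.1 Proof of Proposition 2 (third-order defect)

By subtracting a constant and rescaling, assume $v(0)=0$ and $[v]_q\le1$. Then

$$
|v(x)|\le(1+|x|)^{q+1},\qquad D(p,z):=v(p+z)-v(p-z)=O_*(|z|).
$$

Lemma 1 gives the exact identity

$$
Z\,\mu(Pv-v)=\iint D(p,z)\,\big(1+\tfrac\tau2h(p-z)\big)\,e^{-B(p,z)}\;\gamma(z)\,w(p)\,\pi(p)\,dz\,dp. \tag{9}
$$

**Step 1 (Only odd terms contribute).** Since $B\ge0$, Assumption 1 shows that the $z$-derivatives of $e^{-B}$ through order five are $O_*(1)$. The same holds for those of $h(p-z)e^{-B}$ through order three. The Taylor series of $B$ in $z$ begins with $\frac12\partial_{ij}f(p)z_iz_j-\frac16\partial_{ijk}f(p)z_iz_jz_k$. Taylor's theorem therefore yields

$$
\begin{aligned}
e^{-B(p,z)}&=\text{even}+\tfrac16\partial_{ijk}f(p)\,z_iz_jz_k+O_*(|z|^5),\\
h(p-z)\,e^{-B(p,z)}&=\text{even}-\nabla h(p)\cdot z+O_*(|z|^3),
\end{aligned}
$$

where "even" denotes an even polynomial in $z$. The even terms contribute nothing to (9), because $D$ is odd in $z$ and $\gamma$ is even. The remainders contribute

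$$
\iint O_*\big(|z|^6+\tau|z|^4\big)\,\gamma(z)\,\pi(p)\,dz\,dp=O(\tau^3).
$$

**Step 2 (The odd terms form a Hermite polynomial).** Since $\partial_kh=\partial_{iik}f$, the two remaining terms combine as

$$
\tfrac16\partial_{ijk}f(p)\,z_iz_jz_k-\tfrac\tau2\nabla h(p)\cdot z=\tfrac16\partial_{ijk}f(p)\,H_{ijk}(z),
$$

where

$$
H_{ijk}(z):=z_iz_jz_k-\tau(I_{ij}z_k+I_{ik}z_j+I_{jk}z_i)=-\tau^3\,\frac{\partial_{ijk}\gamma(z)}{\gamma(z)}.
$$

Let $\bar v=v*\gamma$. Differentiating this convolution, and using that $H_{ijk}$ is odd, gives

$$
\int D(p,z)\,H_{ijk}(z)\,\gamma(z)\,dz=2\tau^3\,\partial_{ijk}\bar v(p).
$$

These terms therefore contribute to (9) the amount

$$
\frac{\tau^3}3\int \pi\,w\,\partial_{ijk}f\;\partial_{ijk}\bar v\,dp
=-\frac{\tau^3}3\int\bar v\;\partial_{ijk}\big(\pi\,w\,\partial_{ijk}f\big)\,dp. \tag{10}
$$

To justify (10), note that the derivatives of $\pi w\,\partial_{ijk}f$ through order three involve derivatives of $f$ of order at most six. As $e^{-\tau|\nabla f|^2/2}\le1$, they are bounded by $C(1+|p|)^r\pi(p)$ uniformly in $\tau$. For fixed $\tau$, the derivatives of $\bar v$ grow at most polynomially, so the three integrations by parts produce no boundary terms.

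Finally, $|\bar v(p)|\le C(1+|p|)^{q+1}$, so (10) is $O(\tau^3)$. Together with Step 1 and $Z\ge1$, this proves the proposition. $\square$

### A.2 Proof of Theorem 3 (drift-only bias)

**Step 1 (Contraction).** Let $X_n$ and $Y_n$ be two chains driven by the same noise. Let $A$ be the average of $\nabla^2f$ over the segment joining their midpoints at step $n$, so that $m_MI\preceq A\preceq L_MI$. Subtracting the two copies of (2) gives

$$
(I+\tau A)(X_{n+1}-Y_{n+1})=(I-\tau A)(X_n-Y_n).
$$

For $\ell\in[m_M,L_M]$ we have $0\le\frac{1-\tau\ell}{1+\tau\ell}\le\rho:=1-\tau m_M$. Hence

$$
|X_n-Y_n|\le\rho^n|X_0-Y_0|. \tag{11}
$$

The proximal form of the step gives $|X_1|\le C(1+|X_0|+|\xi_0|)$, so $P$ preserves the finiteness of each moment. By (11), $P$ is a strict contraction in $W_1$, and Banach's theorem gives an invariant law $\pi_\delta$. Coupling an arbitrary chain with a stationary one in (11) shows that its law converges weakly to $\pi_\delta$. In particular, $\pi_\delta$ is unique.

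**Step 2 (Summing the defect, by induction on $q$).** Start $Y_n$ from $\mu$. We prove the following for every integer $q\ge0$, with constants independent of $n$ and $\tau$:

$$
\begin{aligned}
(\mathrm a_q)&\qquad \mathbb E|Y_n|^q\le C,\\
(\mathrm b_q)&\qquad |\mathbb E\varphi(Y_n)-\mu(\varphi)|\le C\,[\varphi]_q\,\tau^2\quad\text{whenever }[\varphi]_q<\infty.
\end{aligned}
$$

Statement $(\mathrm a_0)$ is trivial.

*$(\mathrm a_q)$ implies $(\mathrm b_q)$.* Let $X_n^x$ start at $x$ and use the same noise as $Y_n$. By (11), we have $|X_n^x|\le|x|+|Y_0|+|Y_n|$ and $|X_n^x-X_n^y|\le\rho^n|x-y|$. Thus

$$
|P^n\varphi(x)-P^n\varphi(y)|\le[\varphi]_q\,\rho^n\,|x-y|\;\mathbb E\big(1+|x|+|y|+2|Y_0|+2|Y_n|\big)^q.
$$

By $(\mathrm a_q)$, this gives $[P^n\varphi]_q\le C\rho^n[\varphi]_q$. Now telescope and apply Proposition 2 to each $v=P^k\varphi$:

$$
|\mathbb E\varphi(Y_n)-\mu(\varphi)|\le\sum_{k=0}^{n-1}\big|\mu\big((P-I)P^k\varphi\big)\big|
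\le\frac{C\,[\varphi]_q\,\tau^3}{1-\rho}=\frac{C\,[\varphi]_q\,\tau^2}{m_M}.
$$

*$(\mathrm b_q)$ implies $(\mathrm a_{q+1})$.* Take $\varphi(x)=|x|^{q+1}$, for which $[\varphi]_q\le q+1$. The moments of $\mu$ are bounded uniformly in $\tau$ because $\mu\le(1+d/2)\pi$. This closes the induction.

**Step 3 (Passing to the limit).** Let $[\varphi]_q<\infty$. The law of $Y_n$ converges weakly to $\pi_\delta$, and the variables $\varphi(Y_n)$ are bounded in $L^2$ by $(\mathrm a_{2q+2})$. Hence $\mathbb E\varphi(Y_n)\to\pi_\delta(\varphi)$, and $(\mathrm b_q)$ gives

$$
|\pi_\delta(\varphi)-\mu(\varphi)|\le C\,[\varphi]_q\,\delta^2. \tag{12}
$$

With $\varphi(x)=|x|^{q+1}$, this is the uniform moment bound. For general $\varphi$, the definition (7) gives

$$
\mu(\varphi)-\pi(\varphi)=\frac{\frac\delta4\operatorname{Cov}_\pi(h,\varphi)}{1+\frac\delta4\pi(h)}.
$$

Since $h$ is bounded and $|\varphi(x)-\varphi(0)|\le[\varphi]_q(1+|x|)^{q+1}$, we have $|\operatorname{Cov}_\pi(h,\varphi)|\le C[\varphi]_q$. The right side therefore differs from $\frac\delta4\operatorname{Cov}_\pi(h,\varphi)$ by at most $C[\varphi]_q\delta^2$. Combining this with (12) proves (8). $\square$
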